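# The Minimax Regret of Combinatorial Semi-Bandits with Probabilistically Triggered Arms under Every Smoothness Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for combinatorial semi-bandits with probabilistically triggered arms (CMAB-T) rest on smoothness conditions, such as the triggering probability modulated (TPM) condition of Wang and Chen. We determine what such a condition is worth: for an arbitrary smoothness norm, we find the minimax regret at every horizon, up to logarithmic factors. For a fixed triggering rule, it is the value of an explicit experimental design problem. This holds globally if triggering is independent of the outcomes, and locally around every interior mean vector for sequential rules with Bernoulli arms. When the rule is arbitrary and the triggering probabilities are unknown, the CUCB algorithm is simultaneously optimal under all conditions that are closed under deleting arms. It follows that TPM is not the borderline for $\sqrt T$ regret free of the factor $1/p^*$. Up to logarithms, modulation by the *square root* of the triggering probability is necessary and sufficient. The lower bound hides the good action behind an error-correcting code and needs only independent Bernoulli arms.

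## 1 Introduction

In a combinatorial semi-bandit, a player repeatedly chooses an action, observes some of $m$ random arms, and earns an expected reward that is a known function of their unknown means. In CMAB-T [1] the set of observed arms is itself random, as in influence maximization and cascading bandits.

The theory of this model is organized around smoothness conditions. The condition of Chen et al. [1] gives bounds that depend on $1/p^*$, where $p^*$ is the smallest positive triggering probability. This factor can be exponentially large. Wang and Chen [2] removed it by weighting each arm by its triggering probability, which is the TPM condition. They also gave an instance without TPM on which the factor is unavoidable, concluded that their condition is essential, and asked about problems that need other conditions. Further conditions have followed [3, 4], each with its own analysis.

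This leaves a basic question open. Given a way of triggering arms and a smoothness condition, what is the best possible regret? We answer it for arbitrary norms.

1. **Every triggering rule (Theorem 1).** Give each action its own smoothness norm. The minimax regret is a design value $\Gamma_T$, up to logarithmic factors in $m$ and $T$. There is no burn-in period, and no factor depends on $p^*$ or on the number of actions.
2. **Optimality of CUCB (Theorem 2).** Consider any condition that is closed under deleting arms from an action. CUCB attains its minimax regret without knowing the condition or the triggering probabilities. Affine rewards with independent arms are already the hardest case.
3. **The borderline for removing $1/p^*$ (Corollaries 1 and 2).** The sensitivity of a reward to an arm triggered with probability $p$ may be as large as $\sqrt p$, and no larger. Sensitivity $p^\gamma$ with $\gamma<1/2$ gives regret of order $T^{1-\gamma}$.

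In particular, neither independence of the arms nor monotonicity of the rewards improves the worst-case regret under these conditions by more than logarithmic factors. Our results concern the worst reward that obeys a condition. A particular reward, such as the influence spread, may be easier.

**Related Work.** Kveton et al. [5] prove tight lower bounds for linear rewards on disjoint actions. Merlis and Mannor [6] extend them to general smooth rewards, using correlated arms and actions that are disjoint outside a common core. In both papers the construction chooses the action set, and triggering is deterministic.

Closest to Theorem 1 is the characterization by Kocák and Carpentier [7] of the minimax regret on every feedback graph. Our $\Gamma_T$ is modeled on their complexity $Q^*$, in which each action depends on a single arm. The decision-estimation coefficient [8] applies to far more general problems, but its upper and lower bounds differ by an estimation complexity (see also [9]), which here can be polynomial in $m$.

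We borrow three standard ideas. One is phased elimination with an optimal design [10]. Another is the use of two mixtures to bound the difficulty of estimating a nonsmooth functional [11]. The third is that codes with large dual distance are hard to test [12].

## 2 General Framework

There are $m$ arms, a set $\mathcal S$ of actions, and a known class $\mathcal D$ of distributions on $[0,1]^m$. The environment fixes $D\in\mathcal D$, with mean $\mu$. In round $t$ the player chooses $S_t$, and a fresh outcome $X\sim D$ is drawn. A known *triggering rule* produces a random set $\tau\subseteq[m]$ from $S_t$ and $X$. The feedback consists of $\tau$ and $(X_i)_{i\in\tau}$ only.

The *profile* of $S$ is the vector $p^{D,S}$ with entries $\Pr(i\in\tau)$. As in [2], we assume $\mathbb E[X_i\mid i\in\tau]=\mu_i$ for every action. The expected reward of $S$ is $r_S(\mu)$, for a known nonnegative function $r_S$. With $\mathrm{opt}_\mu=\sup_S r_S(\mu)$, the $(\alpha,\beta)$-regret is
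$$T\alpha\beta\,\mathrm{opt}_\mu-\mathbb E\sum_{t=1}^T r_{S_t}(\mu).$$
"Regret" alone means $\alpha=\beta=1$. An $(\alpha,\beta)$-oracle maps any vector $\mu'$ to an action that, with probability at least $\beta$, has reward at least $\alpha\,\mathrm{opt}_{\mu'}$ under $\mu'$.

Throughout, $\ell=1+\ln m$ and $L=\ln(3mT)$, and $c,c'$ are positive universal constants.

### 2.1 Examples: Sequential Triggering Rules

A rule is *sequential* if it reveals arms one at a time, choosing the next arm (or stopping) from the action, the outcomes revealed so far, and private randomness. Influence maximization and cascading bandits are sequential. So is every rule that draws $\tau$ independently of $X$.

For a sequential rule and independent Bernoulli arms, the probability of a history has the form
$$(\text{a factor free of }\mu)\times\prod_i \mu_i^{\#\text{ones of arm }i}(1-\mu_i)^{\#\text{zeros of arm }i}.\tag{1}$$
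Let $M_i$ be the number of observations of arm $i$. Taking expected log-ratios in (1) gives
$$\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu'})=\sum_i\mathbb E_\mu[M_i]\,\mathrm{kl}(\mu_i,\mu_i').\tag{2}$$

## 3 Smoothness Conditions and Their Complexity

**Condition 1 (Monotonicity).** Each $r_S$ is nondecreasing in every coordinate.

A *smoothness norm* is a seminorm on $\mathbb R^m$ such that $\|u\|\le\|v\|$ whenever $|u_i|\le|v_i|$ for all $i$. Its positive dual ball
$$W=\{a\ge0:\ \langle a,|v|\rangle\le\|v\|\text{ for all }v\}$$
is compact and convex. By the Hahn–Banach theorem, $\|v\|=\max_{a\in W}\langle a,|v|\rangle$.

### 3.1 A Fixed Triggering Rule

Fix a rule and a finite action set. Each action $S$ has a smoothness norm $\|\cdot\|_S$ with dual ball $W_S$. We assume there is an *idle* action $S_0$, which triggers nothing and has the zero norm.

Fix $\mu^0\in(0,1)^m$ and $\theta\in(0,1]$, and put
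$$s_i=4\mu_i^0(1-\mu_i^0),\qquad \Theta=\{\mu\in[0,1]^m:\ |\mu_i-\mu_i^0|\le\theta s_i\text{ for all }i\}.$$

**Condition 2 (Regular Environments).** The rule is sequential. Every $D\in\mathcal D$ has its mean in $\Theta$, and $\mathcal D$ contains all product Bernoulli distributions with means in $\Theta$. There are known vectors $p^S\in[0,1]^m$ with $p^S/2\le p^{D,S}\le2p^S$ for all $D$ and $S$.

This covers two cases.

* *Outcome-independent triggering, globally.* Take $\mu^0_i=1/2$ and $\theta=1$. Then $\Theta=[0,1]^m$, and the arms may be arbitrarily dependent.
* *Any sequential rule, locally.* Suppose at most $K$ arms are triggered per round. Take any $\mu^0$, set $\theta=1/(8K)$, and let the arms be independent Bernoulli. By (1), the probability of each one-round feedback differs from its value at $\mu^0$ by a factor between $(1-\frac1{2K})^K\ge\frac12$ and $(1+\frac1{2K})^K\le2$.

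In the second case, profiles and Bernoulli variances change by only constant factors on $\Theta$. So the TPM conditions of [2], and the undirected variance modulated condition of [4], are equivalent there to fixed smoothness norms, up to constants.

Fix a reward range $H>0$. Call rewards *admissible* if $r_S:\Theta\to[0,H]$ and $|r_S(\mu)-r_S(\mu')|\le\|\mu-\mu'\|_S$ for all $S$ and all $\mu,\mu'\in\Theta$. The minimax regret is
$$R_T^*=\sup_{r\text{ admissible}}\ \inf_{\text{algorithm}}\ \sup_{D\in\mathcal D}\ \text{Regret}.$$
The algorithm is chosen after $r$, so it knows the reward functions.

A *schedule* is a vector $\lambda\in\mathbb R_{\ge0}^{\mathcal S}$. Write $\lambda(A)=\sum_{S\in A}\lambda_S$ and $|\lambda|=\lambda(\mathcal S)$, and define
$$n_i(\lambda)=\frac1{s_i}\sum_S\lambda_Sp_i^S,\qquad N_i(\lambda)=(\theta s_i)^{-2}+n_i(\lambda),\qquad \rho_i(\lambda)=N_i(\lambda)^{-1/2}.$$
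Thus $\rho_i(\lambda)$ is the accuracy with which $\lambda$ estimates $\mu_i$.

**Definition 1 (Design Value).** For nonempty $A\subseteq\mathcal S$ and $0<\varepsilon\le H$, the *cost* of $\lambda$ is $\varepsilon\lambda(A)+H\lambda(\mathcal S\setminus A)$. Let $C(A,\varepsilon)$ be the least cost of a schedule with $\|\rho(\lambda)\|_S\le\varepsilon$ for all $S\in A$, or $\infty$ if there is none. Define
$$\Gamma_T=\sup_{A,\varepsilon}\ \min\{\varepsilon T,\ C(A,\varepsilon)\}.$$

Think of $A$ as the set of nearly optimal actions. The player either pays to evaluate them to accuracy $\varepsilon$, or loses $\varepsilon$ in every round.

### 3.2 A Condition on All Triggering Rules

A *smoothness condition* $\mathcal C$ consists of a set $P\subseteq[0,1]^m$ of profiles, with $0\in P$, and a smoothness norm $\|\cdot\|_p$ for each $p\in P$. We assume $\sup_p\|\mathbf 1\|_p<\infty$.

**Condition 3 ($\mathcal C$-Smoothness).** For every $S$ and every $D\in\mathcal D$ with mean $\mu$, we have $p^{D,S}\in P$ and
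$$|r_S(\mu')-r_S(\mu)|\le\|\mu'-\mu\|_{p^{D,S}}\quad\text{for all }\mu'\in[0,1]^m.$$

Here the rule is arbitrary, the action set may be infinite, the profiles may depend on $D$ in any way, and the reward range is unrestricted.

Let $v_I$ denote $v$ with its entries outside $I$ set to zero. Call $\mathcal C$ *hereditary* if, for all $p\in P$ and $I\subseteq[m]$, we have $p_I\in P$ and $\|v_I\|_p\le\|v_I\|_{p_I}$ for all $v$. For example, let $P$ consist of the profiles with at most $K$ nonzero entries, and let
$$\|v\|_p=B\,\big\|(p_i^\gamma v_i)_{i:\,p_i>0}\big\|_q,\qquad\gamma\ge0,\quad 1\le q\le\infty.\tag{3}$$
This condition is hereditary. The 1-norm TPM condition is $(\gamma,q)=(1,1)$. With a linear smoothness function, the $\infty$-norm TPM condition is $(1,\infty)$ and the condition of [1] is $(0,\infty)$.

**Definition 2 (Complexity of a Condition).** For a finitely supported $\lambda\ge0$ on $P$, put $\rho_i(\lambda)=(1+\sum_p\lambda_pp_i)^{-1/2}$. Define
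$$\Psi_T=\sup_{0<|\lambda|\le T}\ |\lambda|\min_{p:\,\lambda_p>0}\|\rho(\lambda)\|_p .$$

## 4 Algorithms and Regret Bounds

Let $\varepsilon_0=\min\{H,\max_S\|\rho(0)\|_S\}$, $\varepsilon_h=2^{-h}\varepsilon_0$ and $b=9\sqrt L$.

> **Algorithm 1 (Design Elimination).** Let $A_1$ contain the actions whose reward at $\mu^0$ is within $2\varepsilon_0$ of the best. For $h=1,2,\dots$, while $\varepsilon_hT>\Gamma_T$:
> 1. Take a schedule $\lambda$ attaining $C(A_h,\varepsilon_h)$. Play each $S$ an independent Poisson$(\lambda_S)$ number of times.
> 2. Let $\hat\mu$ be the empirical means of this phase, clipped to $\Theta$. Use $\mu_i^0$ for an unobserved arm.
> 3. Let $A_{h+1}$ contain the actions of $A_h$ whose reward at $\hat\mu$ is within $2b\varepsilon_h$ of the best in $A_h$.
>
> Afterwards, play any surviving action.

**Theorem 1.** Under Condition 2, for all smoothness norms, all $H>0$ and all $T\ge1$,
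$$\frac{c\,\Gamma_T}{\ell^2}\ \le\ R_T^*\ \le\ c'L^{3/2}\,\Gamma_T .$$
Algorithm 1 attains the upper bound. The lower bound holds with monotone rewards and independent Bernoulli arms.

The second algorithm is CUCB [1, 2], with $L$ in place of $\ln t$.

> **Algorithm 2 (CUCB).** Let $M_i$ and $\hat\mu_i$ be the number and the mean of the observations of arm $i$ so far. Set $\bar\mu_i=\min\{1,\hat\mu_i+\sqrt{3L/(2M_i)}\}$, with $\bar\mu_i=1$ if $M_i=0$. Play the oracle's answer on $\bar\mu$.

**Theorem 2.** Let $\mathcal C$ be a smoothness condition and $T\ge1$.

(a) If $\mathcal C$ is hereditary, then CUCB has $(\alpha,\beta)$-regret at most $c'L^{5/2}\Psi_T$ on every instance satisfying Conditions 1 and 3.

(b) Some instance satisfying Conditions 1 and 3 forces regret at least $c\Psi_T/\ell^2$ on every algorithm. It has affine rewards, independent Bernoulli arms and outcome-independent triggering.

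### 4.1 Main Ideas in the Analysis

Both algorithms estimate each mean separately and insert the estimates into the reward. One might expect to do much better. If a reward averages $k$ independent arms, the errors cancel and save a factor $\sqrt k$. If it averages nonlinear functions of the means, the player can examine a small sample of the arms. The usual way to exclude these savings is to make all arms of an action equal. That is not available when arms are independent or are triggered one at a time.

We instead make an action good when its arms encode a codeword. A random word is far from the code, yet a random codeword looks uniform until a constant fraction of its bits has been learned. Neither averaging nor subsampling then helps. Convex duality identifies the arms on which to plant the code, and the scale for each arm, so that no affordable schedule learns enough bits.

### 4.2 Applications

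Let $\mathbf e_i$ be the $i$-th unit vector. The first corollary says which conditions remove $1/p^*$.

**Corollary 1.** Let $\mathcal C$ be any smoothness condition, and let $K$ be the largest number of nonzero entries of a profile in $P$.

(a) If $\|\mathbf e_i\|_p\le B\sqrt{p_i}$ for all $p$ and $i$, then CUCB has $(\alpha,\beta)$-regret $O(L^{5/2}B\sqrt{mKT})$ on every monotone $\mathcal C$-smooth instance.

(b) Conversely, let $a\ge0$. Suppose that for every $T$, each monotone $\mathcal C$-smooth instance admits regret at most $B\sqrt T\ln^a(2T)$. Then $\|\mathbf e_i\|_p\le c'\ell^2B\sqrt{p_i}\ln^a(4/p_i)$ when $p_i>0$, and $\|\mathbf e_i\|_p=0$ when $p_i=0$.

The second gives all rates in the family (3).

**Corollary 2.** Consider (3) with $1\le K\le m$, and let $g=\min\{\gamma,1/2\}$. For $T\ge m$,
$$\Psi_T\asymp B\,K^{(1/q-g)_+}\,m^{g}\,T^{1-g}.$$
If nonzero triggering probabilities are restricted to $[p^*,1]$ and $T\ge m/p^*$, then
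$$\Psi_T\asymp B\,K^{(1/q-1/2)_+}\,(p^*)^{g-1/2}\sqrt{mT}.$$

The third determines what the TPM condition gives on each individual rule.

**Corollary 3.** In the setting of Theorem 1, let $\|v\|_S=B\sum_ip_i^S|v_i|$ and
$$V_T=B\max_{x\in\operatorname{conv}\{p^S\}}\sum_i\Big(\sqrt{\theta^{-2}+Ts_ix_i}-\theta^{-1}\Big).$$
Then $\min\{HT,V_T/2\}\le\Gamma_T\le\min\{HT,2V_T\}$.

For example, take the influence cascade on any graph, near any interior vector of edge probabilities. Then $V_T$ is within $8BmK$ of $2B\sqrt T\max_x\sum_i\sqrt{\mu^0_i(1-\mu^0_i)x_i}$.

### 4.3 Discussions and Comparisons

**Comparison with [2] and [4].** Corollary 1(a) gives the worst-case rate of [2], up to logarithms, with $\sqrt{p_i}$ in place of $p_i$. Square-root modulation already appears in the leading term of a sufficient condition in [4]. To our knowledge, its necessity is new. The dependence on $p^*$ in the distribution-independent lower bound of [2] is the case $\gamma=0$ of Corollary 2.

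**Heredity is needed for CUCB.** The following example parallels the gap between independent sets and acyclic subgraphs for directed feedback graphs [13]. Let $S_j$ trigger arms $1,\dots,j$, with $\|v\|_{S_j}=|v_j|$ and $H=1$. Playing the last action of $A$ for $\varepsilon^{-2}$ rounds shows $C(A,\varepsilon)\le1/\varepsilon$. Hence $\Gamma_T\le\sqrt T$.

Now suppose $\Delta=\sqrt{3Lm/(8T)}\le1/4$. Let all outcomes equal $\frac12$, and set
$$r_{S_j}(\mu)=\min\{\mu_j,\ \tfrac12+(2-j/m)\Delta\},\qquad r_{S_0}=\tfrac12+\Delta/2.$$
While $M_j<T/m$, CUCB with an exact oracle strictly prefers $S_j$ to $S_0$ and to all later actions. It must therefore play every $S_j$ at least $T/m$ times before it plays $S_0$. Its regret is $T\Delta/2=\Omega(\sqrt{mT})$, whereas Algorithm 1 has regret $\tilde O(\sqrt T)$.

## 5 Lower Bound

This section proves the lower bound in Theorem 1. The other proofs are in the supplementary material.

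**Lemma 1.** If $\varepsilon_0>0$, some action $S$ has $C(\{S\},\varepsilon_0/2)\ge3\varepsilon_0/2$. In particular, $\Gamma_T\ge\varepsilon_0/2$.

*Proof.* Let $S$ maximize $\|\rho(0)\|_S$. Since $n_i(\lambda)\le|\lambda|N_i(0)$, we have $\|\rho(\lambda)\|_S\ge\varepsilon_0(1+|\lambda|)^{-1/2}$. Accuracy $\varepsilon_0/2$ therefore requires $|\lambda|\ge3$. ∎

If $\varepsilon_0=0$, then $\Gamma_T=R_T^*=0$, so assume $\varepsilon_0>0$. We first find $A$, $\varepsilon$ and a positive integer $T'\le T$ with
$$C(A,\varepsilon)>\varepsilon T'\ge\Gamma_T/4.\tag{4}$$
Choose $(A,\varepsilon)$ with $G=\min\{\varepsilon T,C(A,\varepsilon)\}>\Gamma_T/2$. If $G>\varepsilon$, take $T'=\lceil G/\varepsilon\rceil-1$. Otherwise $\Gamma_T<2\varepsilon\le2\varepsilon_0$, because $C(A,\varepsilon)>0$ forces $\varepsilon\le\varepsilon_0$. In that case use the pair from Lemma 1, with $T'=1$.

Let $\Lambda$ be the set of schedules of cost at most $\varepsilon T'$.

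### 5.1 Arms That No Affordable Schedule Can Learn

**Lemma 2.** There are at most $m+1$ distinct non-idle actions $S_j\in A$, a probability vector $(\nu_j)$, vectors $a_j\in W_{S_j}$, sets $I_j\subseteq[m]$ of sizes $k_j\ge1$, and numbers $N_i\ge N_i(0)$ such that
$$a_{ji}\ge\frac{\varepsilon\sqrt{N_i}}{k_j\ell}\quad\text{for }i\in I_j,\tag{5}$$
$$\sum_j\frac{\nu_j}{k_j}\sum_{i\in I_j}\frac{n_i(\lambda)}{N_i}\le\ell\quad\text{for all }\lambda\in\Lambda.\tag{6}$$

*Proof.* The function $\langle w,\rho(\lambda)\rangle$ is convex in $\lambda\in\Lambda$ and linear in $w\in\operatorname{conv}\bigcup_{S\in A}W_S$. Both sets are compact and convex, so there is a saddle point $(\lambda^*,w)$. By (4), its value
$$\omega=\min_{\lambda\in\Lambda}\max_{S\in A}\|\rho(\lambda)\|_S$$
exceeds $\varepsilon$. Put $N_i=N_i(\lambda^*)$.

By Carathéodory's theorem, $w=\sum_j\nu_ja_j$ with at most $m+1$ terms, where $\nu_j>0$ and $a_j\in W_{S_j}$. Each $W_S$ is convex, so we may merge terms to make the actions distinct. The numbers $\langle a_j,\rho(\lambda^*)\rangle$ are at most $\omega$ and average to $\omega$, so all of them equal $\omega$. Hence no $S_j$ is idle, and $u_{ji}=a_{ji}/(\omega\sqrt{N_i})$ is a probability vector in $i$.

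The first-order condition for $\lambda^*$ gives, for every $\lambda\in\Lambda$,
$$\sum_iw_iN_i^{-3/2}n_i(\lambda)\le\sum_iw_iN_i^{-3/2}n_i(\lambda^*)\le\omega.$$
Equivalently, $\sum_j\nu_j\sum_iu_{ji}\,n_i(\lambda)/N_i\le1$.

Since $\sum_{k\le m}1/k\le\ell$, there is a $k_j$ such that the $k_j$-th largest entry of $u_j$ is at least $1/(k_j\ell)$. Let $I_j$ index the $k_j$ largest entries. Both claims follow. ∎

### 5.2 The Hard Instance

We use the standard Gilbert–Varshamov construction.

**Lemma 3.** Let $k\ge2000$ and $d=\lfloor k/1000\rfloor$. There is a random vector $\zeta\in\{\pm1\}^k$ with at most $e^{k/64}$ possible values, any $d$ coordinates of which are independent and uniform.

*Proof.* Let $Q=\sum_{h\le d}\binom kh\le(1000e)^{k/1000}$, and choose an integer $f$ with $Q<2^f\le2Q$. Pick $g_1,\dots,g_k\in\mathbb F_2^f$ greedily, so that none is a sum of fewer than $d$ earlier ones (the empty sum included). At most $Q$ vectors are excluded at each step. Any $d$ of the chosen vectors are linearly independent. Set $\zeta_i=(-1)^{\langle g_i,x\rangle}$ for uniform $x\in\mathbb F_2^f$. Finally, $2Q\le e^{k/64}$. ∎

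Call $j$ *long* if $k_j\ge2000\ell$, and *short* otherwise. One of the two kinds has $\nu$-mass at least $1/2$. From now on, $j$ ranges over that kind only. By (6), for every $\lambda\in\Lambda$ there is a $j$ with
$$\sum_{i\in I_j}\frac{n_i(\lambda)}{N_i}\le2\ell k_j.\tag{7}$$

**Environments.** Put
$$\eta=10^{-7}/\ell,\qquad\delta_i=\eta/\sqrt{N_i},\qquad\Delta=\eta\varepsilon/(16\ell).$$
For $z\in\{\pm1\}^m$, let $D_z$ have independent Bernoulli arms with means $\mu_i^0+z_i\delta_i$. Since $\delta_i\le\eta\theta s_i$, these means lie in $\Theta$ and the variances are at least $s_i/5$. The inequality $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ then shows that flipping $z_i$, in either direction, has divergence at most
$$20\delta_i^2/s_i.\tag{8}$$

**Rewards.** For short $j$, let $\mathcal U_j=\{I_j\}$. For long $j$, take $\zeta^j$ from Lemma 3, indexed by $I_j$. Let $\mathcal U_j$ contain those possible values of the set $\{i:\zeta^j_i=1\}$ that have size at least $k_j/4$. By pairwise independence and Chebyshev's inequality, this random set belongs to $\mathcal U_j$ with probability at least $1-4/k_j\ge0.99$. Define
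$$g_U(\mu)=\frac1{|U|}\sum_{i\in U}\frac{\mu_i-\mu_i^0}{\delta_i},\qquad f_j=\max_{U\in\mathcal U_j}g_U.$$
Under $D_z$, the value of $g_U$ is the average of $z$ over $U$. With $[\,\cdot\,]$ denoting clipping to $[-1,1]$, set
$$r_{S_j}=H-4\Delta+4\Delta[f_j],\qquad r_{S_0}=H-\Delta,\qquad r_S=0\ \text{ for all other }S.$$

For $i\in U$, the slope of $4\Delta g_U$ in $\mu_i$ is positive and at most
$$\frac{16\Delta}{k_j\delta_i}=\frac{\varepsilon\sqrt{N_i}}{k_j\ell}\le a_{ji},$$
by (5). So $4\Delta g_U$ is monotone and 1-Lipschitz in $\|\cdot\|_{S_j}$. Maxima and clipping preserve both properties. Since $8\Delta\le H$, the rewards are admissible.

**Priors.** We use a null prior on $z$ and one alternative for each $j$.

* In the short case, the null is $z=-\mathbf 1$. Alternative $j$ flips the coordinates in $I_j$.
* In the long case, the null is uniform. Alternative $j$ sets $z_{I_j}=\zeta^j$ and leaves the other coordinates uniform and independent.

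Under alternative $j$, we have $f_j=1$ with probability at least $0.99$. Under the null, all $f_j$ are at most $1/2$ with probability at least $0.99$. This is immediate in the short case. In the long case, Hoeffding's inequality bounds the failure probability by
$$\sum_je^{k_j/64}e^{-k_j/32}\le(m+1)e^{-31\ell}\le0.01.$$

### 5.3 Indistinguishability

Suppose an algorithm has regret at most $T'\Delta/100$ in the first $T'$ rounds on every $D_z$. Write $\mathbb P_0$ and $\mathbb P_j$ for the laws of these rounds under the null and under alternative $j$. Let $\lambda_S$ be the expected number of plays of $S\ne S_0$ under $\mathbb P_0$, and put $\lambda_{S_0}=0$.

When all $f_j\le1/2$, every $S_j$ has gap at least $\Delta$. Thus $\sum_j\lambda_{S_j}\le T'/100+T'/100$. The actions with zero reward always have gap at least $H/2$, so their total weight is at most $T'\Delta/(50H)$. It follows that $\lambda\in\Lambda$ and $|\lambda|\le T'/25$.

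Let $E$ be the event that $S_0$ is played at least $T'/2$ times. By Markov's inequality, $\mathbb P_0(E)\ge0.92$.

Fix $j$ as in (7), and write $I=I_j$ and $k=k_j$. Put $\iota_i=20\delta_i^2\,\mathbb E_0[M_i]/s_i$. Condition 2 gives $\mathbb E_0[M_i]\le2s_in_i(\lambda)$, so
$$\sum_{i\in I}\iota_i\le80\eta^2\ell k.\tag{9}$$
We claim that $\mathbb P_j(E)\ge0.88$.

**Short case.** By (2), (8) and (9), $\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le160000\,\eta^2\ell^2<10^{-8}$. Pinsker's inequality proves the claim.

**Long case.** By (1), the likelihood of a history under $D_z$, relative to $\mathbb P_0$, equals $\prod_i(1+y_iz_i)$. Here $y_i\in[-1,1]$ is the posterior mean of $z_i$ under the null.

Let $\mathbb P_{i,\pm}$ be the null law conditioned on $z_i=\pm1$. Its density relative to $\mathbb P_0$ is $1\pm y_i$, so $\mathbb E_0|y_i|=\mathrm{TV}(\mathbb P_{i,+},\mathbb P_{i,-})$. By convexity of KL, (2) and (8), the average of the two directed divergences between these laws is at most $\iota_i$. Pinsker's inequality gives $\mathbb E_0|y_i|\le\sqrt{\iota_i/2}$.

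Let $Y=\sum_{i\in I}|y_i|$. By Cauchy–Schwarz and (9),
$$\mathbb E_0Y\le k\sqrt{40\eta^2\ell}\le7\cdot10^{-7}k,\qquad\text{so}\qquad\mathbb P_0(Y>k/11000)\le0.01.$$
Now expand
$$\frac{d\mathbb P_j}{d\mathbb P_0}=\mathbb E_{\zeta^j}\prod_{i\in I}(1+y_i\zeta^j_i).$$
All terms of degrees $1,\dots,d$ vanish, where $d=\lfloor k/1000\rfloor\ge2$. The terms of degree $h$ have total absolute value at most $Y^h/h!\le(eY/h)^h$. If $Y\le k/11000$ and $h>d$, this is at most $4^{-h}$. On that event the likelihood ratio is therefore at least $1-\sum_{h\ge3}4^{-h}=47/48$. Hence
$$\mathbb P_j(E)\ge\tfrac{47}{48}(0.92-0.01)>0.88,$$
which proves the claim.

Under alternative $j$, the events $E$ and $f_j=1$ thus hold together with probability more than $1/2$. When $f_j=1$, the idle action has gap $\Delta$. So the average regret under this alternative is at least $T'\Delta/4$, a contradiction.

Regret does not decrease with the horizon. By (4), $R_T^*\ge T'\Delta/100\ge c\,\Gamma_T/\ell^2$. ∎

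## 6 Conclusion and Future Work

Up to logarithms, the worst-case regret under a smoothness norm is the cost of estimating the arms one by one. For hereditary conditions CUCB already achieves it. A polynomially better worst-case bound for an application must therefore use more about the application than such a condition records.

Several questions remain. For outcome-dependent rules, Theorem 1 is local and Theorem 2(a) needs heredity, so a global characterization for each individual rule is open. Algorithm 1 is not computationally efficient in general, and we do not know when an offline oracle suffices to attain $\Gamma_T$. We have also not treated nonlinear smoothness functions, or conditions on differences between actions such as the relative TPM condition of [2].

# Supplementary Materials

## A Proof of the Upper Bound in Theorem 1

Assume $\varepsilon_0>0$. By Lemma 1, the number of phases is $J\le\log_2(2T)$. In each phase $\varepsilon_hT>\Gamma_T$, so $C(A_h,\varepsilon_h)\le\Gamma_T$. We let the algorithm complete all phases and count regret only up to time $T$.

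**Estimation.** Fix a phase with schedule $\lambda$ and an arm $i$, and write $n_i=n_i(\lambda)$. We show that $|\hat\mu_i-\mu_i|\le b\rho_i(\lambda)$ with probability at least $1-3e^{-L}$.

If $n_i<16LN_i(0)$, clipping gives an error of at most $2\rho_i(0)\le2\sqrt{17L}\,\rho_i(\lambda)\le b\rho_i(\lambda)$.

Otherwise $s_i^2n_i\ge16L$. The number $M_i$ of observations in the phase is Poisson, with mean at least $s_in_i/2\ge8L$. So $M_i\ge s_in_i/4$ except with probability $e^{-L}$. Given which rounds trigger $i$, its observations are independent, with mean $\mu_i$ and variance at most $\mu_i(1-\mu_i)\le5s_i/4$. By Bernstein's inequality, except with probability $2e^{-L}$,
$$|\hat\mu_i-\mu_i|\le\sqrt{\frac{5s_iL}{2M_i}}+\frac{2L}{3M_i}\le4\sqrt{L/n_i}\le b\rho_i(\lambda).$$

Say that a phase *fails* if the bound is violated for some arm. This has probability at most $3me^{-L}=1/T$. If phase $h$ does not fail, then $|r_S(\hat\mu)-r_S(\mu)|\le b\varepsilon_h$ for all $S\in A_h$.

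**Regret.** Since $|r_S(\mu)-r_S(\mu^0)|\le\varepsilon_0$, the set $A_1$ contains an optimal action, and its gaps are at most $4\varepsilon_0=8\varepsilon_1$. By induction, if no phase before $h$ fails, then $A_h$ contains an optimal action and its gaps are at most $8b\varepsilon_h$. The expected regret has four parts.

* Plays outside $A_h$ cost at most $H\lambda(\mathcal S\setminus A_h)\le\Gamma_T$ per phase.
* Plays inside $A_h$, with no earlier failure, cost at most $8b\varepsilon_h\lambda(A_h)\le8b\Gamma_T$ per phase.
* The final rounds, with no failure, cost at most $8b\varepsilon_{J+1}T\le8b\Gamma_T$.
* Plays of surviving actions after a failure cost at most $(J/T)\cdot4\varepsilon_0T\le8J\Gamma_T$ in total.

The sum is $O((J+1)b\,\Gamma_T)=O(L^{3/2}\Gamma_T)$. ∎

## B Proof of Theorem 2

### B.1 Upper Bound

We compare observed counts with their conditional expectations, in the spirit of [14]. Let $p_t=p^{D,S_t}$ and $N_{t,i}=1+\sum_{t'<t}p_{t',i}$. Let $M_{t,i}$ be the number of observations of arm $i$ before round $t$.

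The centered observations of an arm are martingale differences with range one. By the Azuma–Hoeffding inequality, for each fixed number of observations, the empirical mean leaves CUCB's confidence interval with probability at most $2e^{-3L}$.

A Bernoulli$(p)$ variable $\xi$ satisfies $\mathbb Ee^{-\xi}\le e^{-p/2}$. So $\exp((N_{t,i}-1)/2-M_{t,i})$ is a supermartingale. By Ville's inequality, $N_{t,i}\le2M_{t,i}+7L$ for all $t$, except with probability $e^{-3L}$.

A union bound now shows that, with probability at least $1-1/T$, for all $t\le T$ and all $i$,
$$0\le\bar\mu_{t,i}-\mu_i\le\min\{1,\sqrt{6L/M_{t,i}}\}\le\sqrt{19L/N_{t,i}}.\tag{10}$$
For the last step, consider $M_{t,i}\le6L$ and $M_{t,i}>6L$ separately.

Rewards are nonnegative, so the conditional expectation of $r_{S_t}(\bar\mu_t)$ given the past is at least $\alpha\beta\,\mathrm{opt}_{\bar\mu_t}$. The $(\alpha,\beta)$-regret is therefore at most
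$$\mathbb E\sum_t\Big[\alpha\beta(\mathrm{opt}_\mu-\mathrm{opt}_{\bar\mu_t})+r_{S_t}(\bar\mu_t)-r_{S_t}(\mu)\Big].$$
Each bracket is at most $2\sup_p\|\mathbf 1\|_p\le2\sqrt2\,\Psi_T$, as one sees by using a single play in Definition 2. So the failure of (10) contributes at most $2\sqrt2\,\Psi_T$. When (10) holds, monotonicity and smoothness bound the sum by
$$\sqrt{19L}\,\sum_t\big\|(N_{t,i}^{-1/2})_i\big\|_{p_t}.\tag{11}$$

Fix a level $h\in\{0,\dots,\lfloor\log_2T\rfloor\}$. Put
$$I_t=\{i:\ 2^h\le N_{t,i}<2^{h+1}\},\qquad p'_t=(p_t)_{I_t}\in P,\qquad\omega_t=2^{-h/2}\|\mathbf 1_{I_t}\|_{p_t}.$$
By the triangle inequality, the sum in (11) is at most the total of $\sum_t\omega_t$ over all levels.

Each arm satisfies $\sum_tp'_{t,i}\le2^h+1$. Take the $k$ rounds with the largest $\omega_t$, and let $\lambda$ put one unit of weight on $p'_t$ for each of them. Then $\rho_i(\lambda)\ge(3\cdot2^h)^{-1/2}$ for every $i$. Heredity gives $\|\rho(\lambda)\|_{p'_t}\ge\omega_t/\sqrt3$ for each of these rounds.

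By Definition 2, the $k$-th largest $\omega_t$ is therefore at most $\sqrt3\,\Psi_T/k$. Summing over $k$ and $h$ bounds (11) by
$$\sqrt{57L}\,(1+\ln T)(1+\log_2T)\,\Psi_T.\qquad∎$$

### B.2 Lower Bound

We use the following inequality here and in Appendix C.

**Lemma 4.** Let $\lambda,\lambda'$ be schedules, and let $w\ge0$ satisfy $\langle w,\rho(\lambda)\rangle=\omega>0$. If
$$\sum_iw_i\rho_i(\lambda)\frac{n_i(\lambda')}{N_i(\lambda)}\le\kappa\omega,$$
then $\langle w,\rho(\lambda')\rangle\ge\omega/\sqrt{1+\kappa}$.

*Proof.* We have $\rho_i(\lambda')\ge\rho_i(\lambda)(1+n_i(\lambda')/N_i(\lambda))^{-1/2}$. Apply Jensen's inequality with weights $w_i\rho_i(\lambda)/\omega$. ∎

Assume $\Psi_T>0$, and use the notation of Section 3.1 with $\mu^0_i=1/2$ and $\theta=1$. Choose $\lambda$ on $P$, of length $t\le T$, such that $\omega=\min_{\lambda_p>0}\|\rho(\lambda)\|_p$ satisfies $t\omega\ge\Psi_T/2$.

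For each $p$ in its support, choose $a_p$ in the dual ball of $\|\cdot\|_p$ with $\langle a_p,\rho(\lambda)\rangle=\omega$. Let $\pi=\lambda/t$, let $\bar a=\mathbb E_\pi a_p$, and define
$$\phi(p)=t\sum_i\bar a_i\rho_i(\lambda)\,p_i/N_i(\lambda).$$
Then $\mathbb E_\pi\phi\le\omega$. So the set $A$ of profiles in the support with $\phi(p)\le2\omega$ has $\pi(A)\ge1/2$.

The vector $w=\mathbb E_\pi[a_p\mid A]$ satisfies $w\le2\bar a$ and $\langle w,\rho(\lambda)\rangle=\omega$. For every $\lambda'$ on $A$ with $|\lambda'|\le t$, Lemma 4 applies with $\kappa=4$. It gives
$$\max_{p\in A}\|\rho(\lambda')\|_p\ge\langle w,\rho(\lambda')\rangle>\omega/3.$$

Create one action for each $p\in A$, which has norm $\|\cdot\|_p$ and triggers each arm $i$ independently with probability $p_i$. Add an idle action, and take $H=\varepsilon=\omega/3$. Then $C(A,\varepsilon)\ge\varepsilon t$, so $\Gamma_T\ge\Psi_T/6$. Section 5 supplies rewards that force regret at least $c\Psi_T/\ell^2$ on the environments $D_z$.

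It remains to make the rewards affine. Replace each $S_j$ by one action for every $U\in\mathcal U_j$, with the same triggering and with reward $H-4\Delta+4\Delta g_U$. On each $D_z$ the clipping is inactive. So the optimal value is unchanged, and each new action earns at most what $S_j$ earned while giving the same feedback. The lower bound therefore persists.

The new rewards are monotone and $\mathcal C$-smooth by the slope bound in Section 5.2. Adding a common constant makes them nonnegative on $[0,1]^m$. ∎

*Remark.* Suppose $\|\mathbf e_i\|_p=0$ whenever $p_i=0$, as in (3). Then each affine reward $b_0+\sum_ib_i\mu_i$ above is the mean of $b_0+\sum_{i\in\tau}b_iX_i/p_i$. This is a function of the feedback, so the bound also holds when the realized reward is shown to the player.

## C Proofs of the Corollaries

### C.1 Corollary 2

*Upper bounds.* Take $\lambda$ as in Definition 2, and let $n_i=\sum_p\lambda_pp_i$. If $\lambda_p>0$ and $p_i>0$, then $p_i^\gamma\rho_i(\lambda)\le(p_i/n_i)^g$. Comparing the $q$-norm with the $(1/g)$-norm on at most $K$ coordinates gives
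$$\|\rho(\lambda)\|_p\le BK^{(1/q-g)_+}\Big(\sum_{i:\,p_i>0}p_i/n_i\Big)^g.$$
The inner sum has $\lambda$-weighted average at most $m/|\lambda|$. This proves the first upper bound, for every $T\ge1$. For the second, use $p_i^\gamma\le(p^*)^{g-1/2}\sqrt{p_i}$ and apply the case $\gamma=1/2$.

*Lower bounds.* Take $k\in\{1,K\}$ and $n=\lfloor m/k\rfloor\ge m/(2k)$ disjoint blocks of $k$ arms. For each block, put weight $T/n$ on the profile that equals $x$ on the block and zero elsewhere. Then
$$\Psi_T\ge TBk^{1/q}x^\gamma(1+Tx/n)^{-1/2}.$$
If $\gamma\ge1/2$, take $x=1$. Otherwise take $x=n/T$ for the first claim and $x=p^*$ for the second. In each case $Tx/n\ge1$, and the better choice of $k$ gives the stated order. ∎

### C.2 Corollary 1

For (a), the triangle inequality gives $\|v\|_p\le B\sum_i\sqrt{p_i}|v_i|$. So the instance satisfies the hereditary condition (3) with $(\gamma,q)=(1/2,1)$. Apply Theorem 2(a) and the upper bound in C.1.

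For (b), putting weight $T$ on $p$ gives $\Psi_T\ge T\|\mathbf e_i\|_p/\sqrt{1+Tp_i}$. Apply Theorem 2(b), with $T=\lceil1/p_i\rceil$ if $p_i>0$, and with $T\to\infty$ if $p_i=0$. ∎

### C.3 Corollary 3

If $V_T=0$, all norms vanish and the claim is trivial. Otherwise let
$$\Phi(\lambda)=B\sum_is_i\big(\sqrt{N_i(\lambda)}-\sqrt{N_i(0)}\big),$$
so that $V_T=\max_{|\lambda|\le T}\Phi(\lambda)$. Direct calculation gives
$$\frac{\partial\Phi}{\partial\lambda_S}=\frac12\|\rho(\lambda)\|_S,\qquad\Phi(\lambda)\le\sum_S\lambda_S\|\rho(\lambda)\|_S\le2\Phi(\lambda).$$
Suppose $\lambda$ maximizes $\Phi$ among schedules of length $t$ supported on $A$. Then every action in its support attains $\omega=\max_{S\in A}\|\rho(\lambda)\|_S$. Hence $\Phi(\lambda)\le t\omega\le2\Phi(\lambda)$.

*Upper bound.* Clearly $\Gamma_T\le HT$. If $\varepsilon T>2V_T$, take $t=2V_T/\varepsilon$. Then $\omega\le\varepsilon$, so $C(A,\varepsilon)\le2V_T$.

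*Lower bound.* Take $A=\mathcal S$ and $t=T$, so that $T\omega\ge V_T$. Put $w=(B/T)\sum_S\lambda_Sp^S$. For any $\lambda'$ with $|\lambda'|\le T$, the inequality $n_i(\lambda)\le N_i(\lambda)$ gives
$$\sum_iw_i\rho_i(\lambda)\frac{n_i(\lambda')}{N_i(\lambda)}\le\frac1T\sum_S\lambda'_S\|\rho(\lambda)\|_S\le\omega.$$
By Lemma 4, $\max_S\|\rho(\lambda')\|_S\ge\omega/\sqrt2$. With $\varepsilon=\min\{H,\omega/2\}$, we obtain
$$\Gamma_T\ge\varepsilon T\ge\min\{HT,V_T/2\}.\qquad∎$$
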